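\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\ol{\overline}
\def\wt{\widetilde}
\def\E{\mathbb{E}}
\newcommand{\GT}{\textbf{\texttt{GT}}}
\newcommand{\SVRG}{\textbf{\texttt{GT-SVRG}}}
\newcommand{\SAGA}{\textbf{\texttt{GT-SAGA}}}
\newcommand{\nt}[1]{[\![#1]\!]_2}
\newcommand{\no}[1]{[\![#1]\!]_1}

\begin{document}
\title{Variance Reduction Is Not Free on Directed Networks:\\ \SVRG{} versus Full-Batch Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complexity bound for \SVRG{} is the local sample size plus a known bound on the number of rounds of full-batch gradient tracking (\GT). We ask whether the true complexities of the two methods on a given network obey the same relation. For symmetric weights they do, up to a logarithm. For general doubly-stochastic weights the relation fails by a polynomial factor. We construct networks with an arbitrarily small spectral gap $1-\sigma$, and size polynomial in $(1-\sigma)^{-1}$, on which \GT{} solves every smooth and strongly-convex problem of large condition number $Q$ in $\mc O(Q\log\frac1\epsilon)$ rounds. On the same networks, with $Q$ samples per node, \SVRG{} needs $\Omega(\frac{Q}{1-\sigma}\log\frac1\epsilon)$ local gradient computations in the worst case, for every step-size and inner-loop length. On exponentially large networks the loss grows to $(1-\sigma)^{-2}$. Both lower bounds also hold for \SAGA. Finally, we reduce the dependence on $Q$ in the general upper bound for \SVRG{} from quadratic to linear, up to a logarithm.
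\end{abstract}

\section{Introduction}
Let $n\geq2$ nodes, where node $i$ holds $m_i\leq M$ component functions, solve
\[
\mbox{P1}:\quad\min_{\mb x\in\mathbb R^p}f(\mb x)\triangleq\frac1n\sum_{i=1}^nf_i(\mb x),\qquad f_i(\mb x)\triangleq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb x).
\]
Gradient tracking~\cite{QuLi,DIGing} converges linearly on such problems, but reads all the data in every round. Decentralized variance-reduced methods~\cite{DSA,PartI,PartII,journal,LLF,PushSAGA,ABSAGA} avoid this by using the SVRG~\cite{JZ} or SAGA~\cite{DBL} estimator. The three methods compared here share the recursion
\begin{equation}\label{alg}
\mb x^{k+1}=W\mb x^k-\alpha\mb y^k,\qquad\mb y^{k+1}=W\mb y^k+\mb v^{k+1}-\mb v^k,\qquad\mb y^0=\mb v^0,
\end{equation}
where the vectors stack the local variables and $W$ acts on the node index. \GT{} uses $\mb v_i^k=\nabla f_i(\mb x_i^k)$. The other two draw $s=s_i^k$ uniformly from $\{1,\dots,m_i\}$, independently over nodes and rounds, and use
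\[
\mb v_i^k=\nabla f_{i,s}(\mb x_i^k)-\nabla f_{i,s}(\boldsymbol\tau_{i,s}^k)+\frac1{m_i}\sum_{j=1}^{m_i}\nabla f_{i,j}(\boldsymbol\tau_{i,j}^k),\qquad\boldsymbol\tau_{i,j}^0=\mb x_i^0.
\]
\begin{itemize}
\item \SVRG~\cite{PartII}, with inner-loop length $K$, sets $\boldsymbol\tau_{i,j}^k=\mb x_i^{tK}$ for $tK<k\leq(t+1)K$.
\item \SAGA~\cite{PartI} sets $\boldsymbol\tau_{i,j}^{k+1}=\mb x_i^k$ if $j=s_i^k$, and $\boldsymbol\tau_{i,j}^{k+1}=\boldsymbol\tau_{i,j}^k$ otherwise.
\end{itemize}

\begin{assump}\label{a1}
Every $f_{i,j}$ is $\mu$-strongly-convex and $L$-smooth, and $Q\triangleq L/\mu\geq9$.
\end{assump}
\begin{assump}\label{a2}
$W$ is doubly-stochastic and $\sigma\triangleq\|W-W_\infty\|<1$, where $W_\infty\triangleq\frac1n\mb1\mb1^\top$.
\end{assump}

Xin, Khan and Kar~\cite[Table I]{PartII} list the gradient complexity of \GT{} as $\mc O(MT\log\frac1\epsilon)$ and that of \SVRG{} as $\mc O((M+T)\log\frac1\epsilon)$, with the same $T=Q^2/(1-\sigma)^2$. Variance reduction thus appears to turn a product into a sum at no cost. Unlike earlier results, theirs covers non-symmetric $W$. However, $T$ is only an upper bound. \emph{Does the sum rule hold when $T$ is the number of rounds that \GT{} actually needs on the given network?}

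Let $\mb x^*$ minimize $f$. The \emph{time constant} of a run is the coefficient of $\log\frac1\epsilon$ in its number of rounds:
\[
T\triangleq\inf\big\{\tau>0:\ \E\|\mb x^k-\mb1\mb x^*\|^2=\mc O(e^{-k/\tau})\mbox{ as }k\to\infty\big\}.
\]
Given $W,\mu,L,M$, define
\[
T_{\rm GT}\triangleq\inf_\alpha\sup T,\qquad G_{\rm SVRG}\triangleq\inf_{\alpha,K}\Big(2+\frac MK\Big)\sup T,\qquad G_{\rm SAGA}\triangleq\inf_\alpha\sup T.
\]
Each supremum refers to the method named, and runs over all problems, dimensions and starting points. Thus $T_{\rm GT}$ counts rounds, while $G_{\rm SVRG}$ and $G_{\rm SAGA}$ count component gradients per node. Our main result is that the sum rule is false.

\begin{theorem}\label{main}
There are universal constants $c,C,\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, there are two doubly-stochastic matrices, Networks A and B, with positive entries and $\delta/2\leq1-\sigma\leq3\delta$, having the following properties. For all $Q\geq n\delta^{-28}$ and all even $M\geq Q$, both networks satisfy
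\[
T_{\rm GT}\leq200\,Q,
\]
whereas
\begin{align*}
\mbox{Network A:}&\qquad\min\{G_{\rm SVRG},G_{\rm SAGA}\}\geq\frac{c\,Q}{1-\sigma},&&n\leq\delta^{-C};\\
\mbox{Network B:}&\qquad\min\{G_{\rm SVRG},G_{\rm SAGA}\}\geq\frac{c\,Q}{(1-\sigma)^2},&&n\leq\delta^{-C/\delta}.
\end{align*}
\end{theorem}

On Network A, take $M=Q$ of order $n\delta^{-28}$. All parameters are then polynomial in $1/\delta$, and $G_{\rm SVRG}/(M+T_{\rm GT})=\Omega(1/\delta)$. Hence no factor polylogarithmic in $n,M,Q$ and $(1-\sigma)^{-1}$ can repair the sum rule. The next theorem shows that this failure requires non-symmetric weights.

\begin{theorem}\label{second}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Then $G_{\rm SVRG}=\mc O(M+T_*\log T_*)$ with $T_*=Q/(1-\sigma)^2$. If $W$ is symmetric, then
\[
G_{\rm SVRG}=\mc O\big(M+T_{\rm GT}\log T_{\rm GT}\big).
\]
The implied constants are universal.
\end{theorem}

Each network in Theorem~\ref{main} is a directed path attached to a much larger, well-mixed group of nodes. Beyond a small step-size, the path amplifies oscillations exponentially in its length. This is harmless to \GT, because the large group absorbs the oscillations and little feeds new ones. Sampling, however, turns any progress made since the last snapshot into noise at the first node of the path. A convex function at the last node turns the amplified noise into a mean force that opposes this progress. The iterates then cannot move far from their snapshots in the direction of the solution.

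\textbf{Comparison with related work:} Table~\ref{tab} collects the bounds. The journal version~\cite{journal} of~\cite{PartII} proves $\mc O(M+Q^2\log Q/(1-\sigma)^2)$ for \SVRG, without assuming convex components. The bounds for directed graphs in~\cite{PushSAGA,ABSAGA} are also quadratic in $Q$.

The work closest to our question is that of Li, Lin and Fang~\cite{LLF}. For symmetric weights with spectrum bounded below by a positive constant, their loopless mini-batch method matches the upper bound $\mc O(Q+(1-\sigma)^{-2})$ on the rounds of \GT~\cite{ARYS}. Theorem~\ref{second} treats the original \SVRG{} and compares it with the true rate of \GT{} on every symmetric network.

Tian, Chai and Xu~\cite{TCX} find the exact worst case of \GT{} over all symmetric networks with a given $\sigma$, which is of order $Q/(1-\sigma)^2$. Their hard problems slow down \GT{} itself, so they do not separate it from \SVRG. For stochastic gradient tracking with bounded-variance noise, \cite{KLS,ACS} study how the spectrum of $W$ enters the noise terms of the error, and~\cite{ACS} gives matching lower bounds. In Theorem~\ref{main} the noise vanishes at the solution, and what it degrades is the linear rate. We know of no earlier separation of this kind.

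\begin{table}[!h]
\caption{Complexities, with the factor $\log\frac1\epsilon$ omitted}\label{tab}
\centering
\begin{tabular}{|c|c|c|}\hline
\textbf{Network}&\textbf{Rounds of \GT}&\textbf{Gradients of \SVRG}\\\hline
Any $W$~\cite{QuLi,journal}&$\mc O(Q^2/(1-\sigma)^2)$&$\mc O(M+Q^2\log Q/(1-\sigma)^2)$\\\hline
Any $W$ (Theorem~\ref{second})&&$\mc O(M+T_*\log T_*)$, $T_*=Q/(1-\sigma)^2$\\\hline
Symmetric $W$ (Theorem~\ref{second})&$T_{\rm GT}$&$\mc O(M+T_{\rm GT}\log T_{\rm GT})$\\\hline
Network A, $M=Q$ (Theorem~\ref{main})&$\mc O(Q)$&$\Omega(Q/(1-\sigma))$\\\hline
Network B, $M=Q$ (Theorem~\ref{main})&$\mc O(Q)$&$\Omega(Q/(1-\sigma)^2)$\\\hline
\end{tabular}
\end{table}

Several tools are borrowed. Amplification along a chain of stable systems is known as string instability~\cite{SH}, and the resolvent growth behind it is classical~\cite{TE}. Small-gain arguments with exponential weights were used for \GT{} in~\cite{DIGing}, dissipativity in~\cite{Han}, and primal-dual energies in~\cite{ARYS}. Lemma~\ref{node} uses a Lyapunov function of Lur'e type~\cite{Khalil}. The coupling with a stationary chain in Section~\ref{s3} follows~\cite{DDB}.

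\textbf{Scope of the lower bounds:} Theorem~\ref{main} concerns recursion~\eqref{alg} with a constant step-size and the given weights. It does not apply to methods that change the weights or add communication rounds. The exponent $C$ is large, and we have not optimized it. Network B attains the exponent $2$ of Theorem~\ref{second}, but it is so large that the logarithm in that theorem is not negligible there.

Section~\ref{s2} proves Theorem~\ref{main}, and Section~\ref{s3} proves Theorem~\ref{second}.

\section{\SVRG{} versus \GT: Separation Analysis}\label{s2}
We write $a^+$ for the shifted sequence $(a^{k+1})_k$, $Da\triangleq a^+-a$ for the forward difference, and $(a)_+\triangleq\max\{a,0\}$. A bar denotes the average over nodes. With $\mb c^k\triangleq\alpha(\mb y^k-\mb v^k)$, recursion~\eqref{alg} becomes
\begin{equation}\label{state}
\mb x^+=W\mb x-\mb c-\alpha\mb v,\qquad\mb c^+=W\mb c-\alpha(I-W)\mb v,\qquad\mb c^0=\mb0.
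\end{equation}
The pair $(\mb x^k,\mb c^k)$ depends only on the samples drawn before round $k$. Given those samples, $\mb v_i^k$ has mean $\nabla f_i(\mb x_i^k)$. Moreover, $\ol{\mb c}^k=\mb0$, so $D\ol{\mb x}=-\alpha\ol{\mb v}$.

\subsection{Preliminaries}
Throughout this section, $\delta$ is sufficiently small. Set
\[
\mbox{Network A: }\ \theta=10\delta,\ \ \chi=130\delta;\qquad\qquad\mbox{Network B: }\ \theta=1,\ \ \chi=\frac{9\delta^2}{2+\delta}.
\]
In both cases $\chi\geq\delta^2$. Let
\[
\ell\triangleq\Big\lceil120\,\frac\theta\delta\log\frac1\delta\Big\rceil,\qquad n\triangleq C_0^\ell,
\]
where $C_0$ is a sufficiently large universal integer. In the proofs, $C$ denotes universal constants that do not depend on $C_0$. Note that $1/\theta\leq1/\delta\leq e^\ell$. We always assume $Q\geq n\delta^{-28}$.

Nodes $1,\dots,\ell$ form the path. Define $B\in\mathbb R^{n\times n}$ by $B_{ii}=1-\theta$ for $i\leq\ell$, $B_{i,i-1}=\theta-\delta$ for $2\leq i\leq\ell$, and zero elsewhere. Put
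\[
W\triangleq B+\frac{\mb p\mb q^\top}Z,\qquad\mb p\triangleq\mb1-B\mb1,\qquad\mb q\triangleq\mb1-B^\top\mb1,\qquad Z\triangleq\mb1^\top\mb p=\mb1^\top\mb q.
\]
The entries of $\mb p$ and $\mb q$ lie in $(0,1]$ and equal $1$ off the path. Hence $W$ is positive and doubly-stochastic, and $n/2\leq n-\ell\leq Z\leq n$.

\begin{lem}\label{net}
We have $\delta/2\leq1-\sigma\leq3\delta$. If $\ol{\mb u}=\mb0$, then $\|((W-B)\mb u)_i\|\leq\frac2n\sum_{j\leq\ell}\|\mb u_j\|$ for every $i$.
\end{lem}
\begin{proof}
Since $\|\mb p-\mb1\|,\|\mb q-\mb1\|\leq\sqrt\ell$,
\[
\|W-W_\infty-B\|\leq\frac{2\sqrt{\ell n}+\ell}Z\leq\frac\delta2.
\]
The triangle inequality gives $\|B\|\leq1-\delta$. Testing $B$ on the indicator of the path gives $\|B\|\geq1-\delta-\theta/\ell\geq1-2\delta$. This proves the first claim. The second follows from $\mb q^\top\mb u=(\mb q-\mb1)^\top\mb u$.
\end{proof}

The next lemma quantifies the amplification along the path.

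\begin{lem}\label{res}
There is $\zeta\in\mathbb C$ with $|\zeta|\geq1+\delta/10$ such that
\[
R\triangleq\chi(\zeta-1)\big[(\zeta I-W)^2+\chi(\zeta-1)I\big]^{-1}
\]
exists and satisfies $|R_{\ell1}|\geq\delta^{-24}$ and $|R_{\ell\ell}|\leq3$.
\end{lem}
\begin{proof}
For Network A, take $\zeta=1+\theta(5-12\mathrm i)/468$ and $\beta=\theta(2+3\mathrm i)/6$. For Network B, take $\zeta=-1-\delta$ and $\beta=-3\delta$. In both cases $\beta^2=-\chi(\zeta-1)$ and $3\delta\theta\leq|\beta|\leq\theta$. With $\xi_\pm\triangleq\zeta\pm\beta$,
\begin{equation}\label{pf}
R=\frac\beta2\big[(\xi_+I-W)^{-1}-(\xi_-I-W)^{-1}\big],
\end{equation}
provided the two inverses exist. We have $\frac12\leq|\xi_\pm|\leq2$, $|\xi_\pm-1|\geq\theta/2$, and
\begin{equation}\label{ratio}
\frac\theta2\leq|\xi_--1+\theta|\leq\frac{\theta-\delta}{1+\delta/(3\theta)},\qquad|\xi_+-1+\theta|\geq\theta.
\end{equation}
For Network A, these follow from $|\zeta-1|=\theta/36$, $|\beta|=\sqrt{13}\,\theta/6$, $|\theta-\beta|=5\theta/6$ and $|\theta+\beta|=\sqrt{73}\,\theta/6$. For Network B, they follow from $\xi_-=-(1-2\delta)$ and $\xi_+=-(1+4\delta)$.

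Let $\xi=\xi_\pm$ and $N\triangleq(\xi I-B)^{-1}$. This matrix equals $\xi^{-1}I$ off the path. Its path block is lower triangular, with entries
\[
N_{ij}=\frac{(\theta-\delta)^{i-j}}{(\xi-1+\theta)^{i-j+1}},\qquad|N_{ij}|\leq\frac{2^\ell}\theta\qquad(j\leq i\leq\ell).
\]
The Sherman--Morrison formula gives
\[
(\xi I-W)^{-1}=N+\frac{N\mb p\mb q^\top N}{Z-\mb q^\top N\mb p}.
\]
The denominator has modulus at least $(n-\ell)\theta/4-\ell-\ell^22^\ell/\theta$, and the path entries of the numerator have modulus at most $(\ell2^\ell/\theta)^2$. For large $C_0$, the inverse therefore exists, and its path entries differ from those of $N$ by at most $1$. Now~\eqref{pf} and~\eqref{ratio} give $|R_{\ell\ell}|\leq\frac\theta2(\frac3\theta+2)\leq3$ and
\[
|R_{\ell1}|\geq\frac{|\beta|}{2\theta}\Big[\Big(1+\frac\delta{3\theta}\Big)^{\ell-1}-3\Big]\geq\frac{3\delta}2(\delta^{-29}-3)\geq\delta^{-24}.\qedhere
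\]
\end{proof}

\subsection{Auxiliary Results}
\textbf{The consensus error of \GT.} For the next two lemmas, rescale so that $L=1$, and let $\alpha=1/200$ and $\rho=1-\alpha\mu$. Then $1-\rho\leq\theta^2/8$. For a finite horizon $N$, define
\[
\nt a\triangleq\Big(\sum_{k=0}^N\rho^{-k}\|a^k\|^2\Big)^{1/2}.
\]
Here $\mc O(1)$ denotes a quantity bounded independently of $N$. Every sequence satisfies
\begin{equation}\label{shift}
\nt a\leq2\nt{a^+}+\mc O(1),\qquad\nt a+\nt{Da}\leq5\nt{a^+}+\mc O(1).
\end{equation}
We first show that one path node of Network A amplifies its input by at most a constant, whatever its convex objective. This is why polynomially many nodes suffice.

\begin{lem}\label{node}
Let $\theta\leq1/100$, and let $\phi$ be convex and $1$-smooth. If sequences $e,\ol x,r$ in $\mathbb R^p$ satisfy
\[
(D+\theta)^2e+\alpha D\big[\nabla\phi(\ol x+e)\big]=r,
\]
then $\theta\nt e+\nt{De}\leq\frac C\theta\big(\nt r+\nt{D\ol x}\big)+\mc O(1)$.
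\end{lem}
\begin{proof}
Put $x=\ol x+e$, $d=De$ and $g=\alpha(\nabla\phi(x+d)-\nabla\phi(x))$. Then
\begin{equation}\label{dd}
Dd=-2\theta d-\theta^2e-g+r',\qquad\|r'\|\leq\|r\|+\|D\ol x\|,
\end{equation}
and co-coercivity gives $\|g\|^2\leq\alpha\langle d,g\rangle$. Define
\[
\Psi(\ol x,e)\triangleq\langle\nabla\phi(\ol x+e),e\rangle-\phi(\ol x+e)+\phi(\ol x)=\int_0^1\langle\nabla\phi(\ol x+e)-\nabla\phi(\ol x+te),e\rangle\,dt.
\]
This function lies in $[0,\|e\|^2/2]$ and is $2\|e\|$-Lipschitz in $\ol x$. Changing first $e$ and then $\ol x$, we obtain
\begin{align*}
\alpha D\Psi&\leq\langle g,e\rangle+\alpha\big[\langle\nabla\phi(x+d),d\rangle-\phi(x+d)+\phi(x)\big]+2\alpha\|D\ol x\|\|e+d\|\\
&\leq\langle g,e\rangle+\tfrac\alpha2\|d\|^2+\|D\ol x\|\|e+d\|.
\end{align*}
Let $V\triangleq\|d\|^2+2\theta^2\|e\|^2+\theta\langle e,d\rangle+\theta\alpha\Psi$, so that $0\leq V\leq2\|d\|^2+\theta\|e\|^2$. When $DV$ is expanded with~\eqref{dd}, the terms in $\langle e,d\rangle$ and $\langle e,g\rangle$ cancel:
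\begin{align*}
DV\leq{}&-\big(3\theta-2\theta^2-\tfrac{\theta\alpha}2\big)\|d\|^2-\theta^3\|e\|^2-2\langle d,g\rangle+\|Dd\|^2+\theta\langle d,Dd\rangle\\
&+\langle2d+\theta e,r'\rangle+\theta\|D\ol x\|\|e+d\|.
\end{align*}
We have $\theta\langle d,Dd\rangle\leq\theta^2\|d\|^2/4+\|Dd\|^2$ and
\[
2\|Dd\|^2\leq32\theta^2\|d\|^2+8\theta^4\|e\|^2+8\|g\|^2+8\|r'\|^2.
\]
Since $8\|g\|^2\leq2\langle d,g\rangle$, Young's inequality yields
\[
DV\leq-\theta\|d\|^2-\tfrac{\theta^3}4\|e\|^2+\tfrac C\theta\big(\|r\|^2+\|D\ol x\|^2\big).
\]
Finally, $(1-\rho)V\leq\frac\theta2\|d\|^2+\frac{\theta^3}8\|e\|^2$. Add these two inequalities, multiply by $\rho^{-k}$, and sum over $k\leq N$. The left side telescopes to at least $-V^0$, which proves the claim.
\end{proof}

\begin{lem}\label{cons}
Run \GT{} on either network, for any problem satisfying Assumption~\ref{a1}, and let $\wt{\mb x}\triangleq\mb x-\mb1\ol{\mb x}$. Then
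\[
\mc E\triangleq\frac1n\sum_{i=1}^n\big(\nt{\wt{\mb x}_i}+\nt{D\wt{\mb x}_i}\big)\leq\alpha\nt{\ol{\mb v}}+\mc O(1).
\]
\end{lem}
\begin{proof}
Let $\mb u\triangleq-\alpha(\mb y-\mb1\ol{\mb y})$, $\boldsymbol\varepsilon\triangleq(W-B)\wt{\mb x}$ and $\boldsymbol\varepsilon'\triangleq(W-B)\mb u$. By~\eqref{alg},
\begin{equation}\label{err}
\wt{\mb x}^+=B\wt{\mb x}+\mb u+\boldsymbol\varepsilon,\qquad\mb u^+=B\mb u-\alpha(D\mb v-\mb1D\ol{\mb v})+\boldsymbol\varepsilon'.
\end{equation}
For $i\leq\ell$, put $X_i\triangleq\theta\nt{\wt{\mb x}_i}+\nt{D\wt{\mb x}_i}+\nt{\mb u_i}$. For $i>\ell$, define $X_i$ in the same way with $\theta$ replaced by $1$. Quantities with node index $0$ are zero. Let
\[
H\triangleq\frac1n\sum_{i=1}^n\nt{D\mb x_i},\qquad Y\triangleq\frac2{\theta n}\sum_{i\leq\ell}X_i.
\]
Smoothness and Lemma~\ref{net} give, for every $i$,
\[
\nt{D\ol{\mb x}},\ \nt{D\ol{\mb v}}\leq H,\qquad\nt{D\mb v_i-D\ol{\mb v}}\leq X_i+2H,\qquad\nt{\boldsymbol\varepsilon_i}+\nt{D\boldsymbol\varepsilon_i}+\nt{\boldsymbol\varepsilon_i'}\leq Y.
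\]

At a path node of Network B, \eqref{shift} and~\eqref{err} give
\[
\nt{\mb u_i}\leq2(X_{i-1}+\alpha X_i+2\alpha H+Y)+\mc O(1),\qquad X_i\leq5(X_{i-1}+Y)+6\nt{\mb u_i}+\mc O(1).
\]
Hence $X_i\leq34(X_{i-1}+Y)+48\alpha H+\mc O(1)$. Off the path, in either network, the same computation applies without $X_{i-1}$:
\begin{equation}\label{off}
X_i\leq34Y+48\alpha H+\mc O(1)\qquad(i>\ell).
\end{equation}

At a path node of Network A, the first equation in~\eqref{err} reads
\begin{equation}\label{first}
(D+\theta)\wt{\mb x}_i=(\theta-\delta)\wt{\mb x}_{i-1}+\mb u_i+\boldsymbol\varepsilon_i.
\end{equation}
Applying $D+\theta$ and using the second equation gives the hypothesis of Lemma~\ref{node}, with $\phi=f_i$, $e=\wt{\mb x}_i$ and
\[
r=(\theta-\delta)\big[(D+\theta)\wt{\mb x}_{i-1}+\mb u_{i-1}\big]+\alpha D\ol{\mb v}+\boldsymbol\varepsilon_i'+(D+\theta)\boldsymbol\varepsilon_i.
\]
Here $\nt r\leq\theta X_{i-1}+H+Y$. Lemma~\ref{node} bounds the first two terms of $X_i$, and~\eqref{first} then bounds the third.

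In both networks, we conclude that
\[
X_i\leq CX_{i-1}+\frac C\theta(H+Y)+\mc O(1)\qquad(i\leq\ell).
\]
Iterating along the path gives $Y\leq\frac{C^\ell}n(H+Y)+\mc O(1)$. For large $C_0$, this implies $Y\leq\alpha H+\mc O(1)$. Together with~\eqref{off}, we get $\mc E\leq83\alpha H+\mc O(1)\leq H/2+\mc O(1)$. Since $H\leq\alpha\nt{\ol{\mb v}}+\mc E$, the lemma follows.
\end{proof}

\textbf{A hard problem for \SVRG{} and \SAGA.} Now let $M\geq Q$ be even, and let
\begin{equation}\label{range}
4\chi/L<\alpha<2/L.
\end{equation}
Put $h\triangleq\chi/\alpha\in(\chi L/2,L/4)$ and $\eta\triangleq\sqrt{n\mu/h}\leq1$. Every node holds $M$ functions of $(a,z)\in\mathbb R^2$:
\begin{equation}\label{hard}
f_{i,j}(a,z)\triangleq\frac\mu2a^2+\frac h2z^2+\frac h2\cdot\begin{cases}\eta^2a^2+(-1)^j\eta az,&i=1,\\(z-\eta a)_+^2+(-z-\eta a)_+^2,&i=\ell,\\0,&\mbox{otherwise}.\end{cases}
\end{equation}
At node $1$, the Hessian has trace at most $3h$, and it dominates $\mu I$ because $h\eta^2(h-\mu)\geq h^2\eta^2/4$. At node $\ell$, the added term is convex and $2h$-smooth. Thus Assumption~\ref{a1} holds, and $\mb x^*=\mb0$. All nodes start at $(1,0)$.

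Write $\mb x_i^k=(a_i^k,z_i^k)$. We follow these deterministic sequences:
\begin{itemize}
\item $\mb A_k\triangleq(\E a_i^k)_{i\leq n}$, its average $\ol a_k$, and its first entry $b_k$;
\item $w_k$, the first coordinate of $\E\boldsymbol\tau_{1,j}^k$;
\item $\pi_k\triangleq\eta^{-1}\E\big[(z_\ell^k-\eta a_\ell^k)_++(-z_\ell^k-\eta a_\ell^k)_+\big]\geq0$.
\end{itemize}
The vector $\E\boldsymbol\tau_{1,j}^k$ does not depend on $j$. This is clear for \SVRG, and for \SAGA{} it follows from
\begin{equation}\label{table}
\E\boldsymbol\tau_{1,j}^{k+1}=\big(1-\tfrac1M\big)\E\boldsymbol\tau_{1,j}^k+\tfrac1M\E\mb x_1^k.
\end{equation}
Let $\gamma\triangleq\chi/Q$ and $\vartheta\triangleq\alpha\mu$, so that $4\gamma\leq\vartheta\leq2/Q$. With $\lambda\triangleq(1-\gamma)^{-1}$, define
\[
\no u\triangleq\sum_{k\geq0}\lambda^k\|u_k\|,\qquad\widehat u\triangleq\sum_{k\geq0}\lambda^ku_k.
\]
We will derive a contradiction from the hypothesis that the run has time constant
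\begin{equation}\label{hyp}
T<\frac1{4\gamma}.
\end{equation}
Under~\eqref{hyp}, $\E\|\mb x^k\|=\mc O(e^{-2\gamma k})$, so $\no{\mb A}$ and $\no\pi$ are finite. The next lemma shows that the mean force at node $\ell$ cannot then be large.

\begin{lem}\label{mean}
For both methods,
\begin{equation}\label{bal}
\ol a_{k+1}=\ol a_k-\vartheta(\ol a_k+b_k-\pi_k).
\end{equation}
If~\eqref{hyp} holds, then
\[
\no{\mb A-\mb1\ol a}\leq C\delta^{26}\no{\ol a},\qquad\no\pi\leq3\no{\ol a},\qquad\widehat{\ol a}\geq-\no{b-\ol a}.
\]
\end{lem}
\begin{proof}
Let $\mb e_i$ be the $i$th standard basis vector of $\mathbb R^n$. Since $h\eta^2=n\mu$, the $a$-coordinates of $\E\mb v^k$ form the vector $\mu(\mb A_k+nb_k\mb e_1-n\pi_k\mb e_\ell)$. Averaging gives~\eqref{bal}. Multiplying~\eqref{bal} by $\lambda^k$ and summing, we find
\[
\vartheta\no\pi+1-\gamma=(\vartheta-\gamma)\widehat{\ol a}+\vartheta\widehat b.
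\]
It follows that $\no\pi\leq\no{\ol a}+\no b$. It also follows that $(2\vartheta-\gamma)\widehat{\ol a}\geq-\vartheta\no{b-\ol a}$, which gives the third claim.

The solution of~\eqref{state} is
\[
\mb x^k=W^k\mb x^0-\alpha\sum_{j<k}\Gamma_j\mb v^{k-1-j},\qquad\Gamma_0\triangleq I,\quad\Gamma_j\triangleq(j+1)W^j-jW^{j-1}.
\]
The matrices $(I-W_\infty)\Gamma_j$ annihilate $\mb1$, and
\[
\sum_{j\geq0}\lambda^{j+1}\|(I-W_\infty)\Gamma_j\|\leq\frac C{(1-\lambda\sigma)^2}\leq C\delta^{-2}.
\]
The nodes start in agreement, so $\mc D\triangleq\no{\mb A-\mb1\ol a}$ satisfies
\[
\mc D\leq C\delta^{-2}\vartheta\big(\mc D+n\no b+n\no\pi\big)\leq C\delta^{26}\big(\mc D+\no{\ol a}\big).
\]
Here we used $n\vartheta\leq2\delta^{28}$ and $\no b\leq\no{\ol a}+\mc D$. The first two claims follow.
\end{proof}

On the other hand, any gap between the iterate and the reference point of node $1$ creates a large force at node $\ell$. The gap must therefore be small.

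\begin{lem}\label{pin}
Let $\Delta_k\triangleq|\ol a_k-w_k|+|b_k-w_k|$. If~\eqref{hyp} holds, then for both methods
\[
1\leq\no w<\infty,\qquad\no\Delta\leq\chi^{10}\no w,\qquad\widehat w\geq-2\no\Delta.
\]
\end{lem}
\begin{proof}
Fix $k$, and let $\varsigma\triangleq(-1)^{s_1^k}$ be the sign sampled by node $1$ in round $k$. For $j\geq0$, let $\mb X_j,\mb C_j,\mb G_j\in\mathbb R^n$ collect the $z$-coordinates of $\E[\varsigma\mb x^{k+j}]$, $\E[\varsigma\mb c^{k+j}]$ and $\alpha\E[\varsigma\mb v^{k+j}]$. The sign has mean zero and is independent of the past, so $\mb X_0=\mb C_0=\mb0$.

The sign is also independent of the samples of the other nodes. At node $1$, the gradients are linear and all reference points have the same mean. Hence
\[
\mb G_0=\tfrac{\chi\eta}2(b_k-w_k)\mb e_1.
\]
For $j\geq1$, conditional unbiasedness lets us replace $\mb v_i^{k+j}$ by $\nabla f_i(\mb x_i^{k+j})$, which gives
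\[
\mb G_j=\chi(\mb X_j+\varphi_j\mb e_\ell),\qquad|\varphi_j|\leq\eta\pi_{k+j}.
\]
Set $\varphi_0=0$, and write $\check u\triangleq\sum_j\zeta^{-j}u_j$, with $\zeta$ from Lemma~\ref{res}. These series converge because $\mb X_j,\mb G_j,\varphi_j$ are bounded and $\mb C_j$ grows at most linearly. By~\eqref{state},
\[
(\zeta I-W)\check{\mb X}=-\check{\mb C}-\check{\mb G},\qquad(\zeta I-W)\check{\mb C}=-(I-W)\check{\mb G}.
\]
Therefore $(\zeta I-W)^2\check{\mb X}=-(\zeta-1)\check{\mb G}$, that is,
\[
\check{\mb X}=-R\big(\tfrac\eta2(b_k-w_k)\mb e_1+\check\varphi\,\mb e_\ell\big).
\]
The $\ell$th entry of $\mb X_j$ has modulus at most $\E|z_\ell^{k+j}|\leq\eta(\pi_{k+j}+\E a_\ell^{k+j})$. Row $\ell$ of the last display and Lemma~\ref{res} thus give
\[
|b_k-w_k|\leq2\delta^{24}\sum_{j\geq0}|\zeta|^{-j}\big(4\pi_{k+j}+|\E a_\ell^{k+j}|\big).
\]
Multiply by $\lambda^k$, sum over $k$, and use $\lambda^k\leq\lambda^{k+j}$. By Lemma~\ref{mean}, $\no{b-w}\leq C\delta^{23}\no{\ol a}$, and hence $\no\Delta\leq C\delta^{23}\no{\ol a}$. In particular, $\no w$ is finite, and it is at least $w_0=1$. Since $\no{\ol a}\leq\no w+\no\Delta$, we obtain $\no\Delta\leq\delta^{20}\no w\leq\chi^{10}\no w$. Finally,
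\[
\widehat w\geq\widehat{\ol a}-\no{\ol a-w}\geq-\no{b-\ol a}-\no{\ol a-w}\geq-2\no\Delta.\qedhere
\]
\end{proof}

\subsection{Main Results}
\begin{theorem}\label{fast}
On either network, \GT{} with $\alpha=1/(200L)$ has time constant at most $200Q$ for every problem satisfying Assumption~\ref{a1}.
\end{theorem}
\begin{proof}
Use the notation of Lemma~\ref{cons}, and let $F^k\triangleq f(\ol{\mb x}^k)-f(\mb x^*)$. Smoothness and $\|\nabla f(\ol{\mb x})\|^2\geq2\mu F$ give
\[
F^+\leq F-\alpha\langle\nabla f(\ol{\mb x}),\ol{\mb v}\rangle+\tfrac{\alpha^2}2\|\ol{\mb v}\|^2\leq\rho F-\tfrac{\alpha(1-\alpha)}2\|\ol{\mb v}\|^2+\tfrac\alpha2\|\ol{\mb v}-\nabla f(\ol{\mb x})\|^2.
\]
Also $\nt{\ol{\mb v}-\nabla f(\ol{\mb x})}\leq\mc E$. Summing with weights $\rho^{-k}$ and applying Lemma~\ref{cons}, we obtain
\[
\rho^{-N}F^{N+1}+\tfrac\alpha2(1-\alpha-2\alpha^2)\nt{\ol{\mb v}}^2=\mc O(1).
\]
Hence $F^k=\mc O(\rho^k)$ and $\mc E=\mc O(1)$. By strong convexity, $\|\mb x^k-\mb1\mb x^*\|^2=\mc O(\rho^k)$, where $\rho=1-1/(200Q)$.
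\end{proof}

\begin{theorem}\label{slow}
Let~\eqref{range} hold. On problem~\eqref{hard}, over either network, \SAGA{} has time constant at least $Q/(4\chi)$. The same is true of \SVRG{} for every $K\geq\chi Q$.
\end{theorem}
\begin{proof}
Suppose instead that~\eqref{hyp} holds.

For \SAGA, \eqref{table} gives $|w_{k+1}|\geq|w_k|-\Delta_k/M$. Summing with weights $\lambda^k$ and using Lemma~\ref{pin},
\[
\gamma\no w\leq\frac{\no\Delta}M\leq\frac{\chi^{10}}Q\no w.
\]
This contradicts $\gamma=\chi/Q$.

For \SVRG, put $\omega_t\triangleq b_{tK}$, so that $w_k=\omega_t$ for $tK<k\leq(t+1)K$. Define
\[
\Omega\triangleq\sum_{t\geq0}\lambda^{(t+1)K}|\omega_t|,\qquad\Omega_+\triangleq\sum_{t\geq0}\lambda^{(t+1)K}(\omega_t)_+,\qquad\Lambda\triangleq\sum_{j=0}^{K-1}\lambda^{-j}\leq\frac1\gamma.
\]
Then $\no w=1+\Lambda\Omega\geq K$. By Lemma~\ref{pin},
\[
1+\Lambda\Omega_+=\tfrac12\big(\no w+\widehat w\big)\geq\big(\tfrac12-\chi^{10}\big)\no w.
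\]
As $K$ is large, $\Lambda\Omega_+\geq\no w/3$. Consequently,
\begin{equation}\label{pos}
0<\Omega\leq3\Omega_+<\infty,\qquad\no w\leq3\Omega_+/\gamma.
\end{equation}

We now bound the decrease from one snapshot to the next. Let $J\triangleq\lceil\chi^3Q\rceil$. Then $J\leq K$, $\vartheta J\leq4\chi^3$, $\gamma J\geq\chi^4$ and $\lambda^J\leq2$. Let $S_t$ be the sum of $\Delta_k$ over the window $(t+1)K-J<k\leq(t+1)K+J$. For $k$ in the first half of this window, $w_k=\omega_t$ and $w_{k+J}=\omega_{t+1}$. Since $\pi\geq0$, \eqref{bal} gives
\begin{align*}
\omega_t-\omega_{t+1}&\leq\Delta_k+\Delta_{k+J}+\vartheta\sum_{j=k}^{k+J-1}(\ol a_j+b_j)\\
&\leq\Delta_k+\Delta_{k+J}+\vartheta S_t+2\vartheta J\big(|\omega_t|+|\omega_{t+1}|\big).
\end{align*}
Average over these $J$ values of $k$. The resulting bound is non-negative, so it also holds for the positive parts:
\[
(\omega_t)_+-(\omega_{t+1})_+\leq\frac{2S_t}J+8\chi^3\big(|\omega_t|+|\omega_{t+1}|\big).
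\]
Each $k$ lies in at most two windows, so $\sum_t\lambda^{(t+1)K}S_t\leq4\no\Delta$. Summing with weights $\lambda^{(t+1)K}$, and using Lemma~\ref{pin} and~\eqref{pos}, we get
\[
(1-\lambda^{-K})\Omega_+\leq\frac{8\no\Delta}J+16\chi^3\Omega\leq(24\chi^6+48\chi^3)\Omega_+.
\]
But $\gamma K\geq\chi^2$ implies $1-\lambda^{-K}\geq1-e^{-\chi^2}\geq\chi^2/2$. For small $\delta$, this is a contradiction.
\end{proof}

\textbf{Proof of Theorem~\ref{main}:} The bounds on $n$ follow from its definition. Lemma~\ref{net} gives the spectral gap, and Theorem~\ref{fast} gives $T_{\rm GT}\leq200Q$.

For the lower bounds, first take all components equal to $\kappa x^2/2$, with $\kappa\in\{\mu,L\}$, and $\mb x^0=\mb1$. Both methods then have $\E\mb x^k=(1-\alpha\kappa)^k\mb1$. Thus $\sup T=\infty$ if $\alpha\geq2/L$, and $\sup T\geq1/(4\alpha\mu)$ otherwise. For $\alpha<2/L$ there are three cases.
\begin{itemize}
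\item If $\alpha\leq4\chi/L$, then $\sup T\geq Q/(16\chi)$.
\item If \SVRG{} uses $K<\chi Q$, then $(M/K)\sup T\geq Q/(8\chi)$, because $M\geq Q$.
\item Otherwise, Theorem~\ref{slow} gives $\sup T\geq Q/(4\chi)$.
\end{itemize}
Hence $G_{\rm SVRG}$ and $G_{\rm SAGA}$ are at least $Q/(16\chi)$. By Lemma~\ref{net}, $\chi\leq260(1-\sigma)$ on Network A and $\chi\leq18(1-\sigma)^2$ on Network B. \qed

\section{\SVRG: Convergence Analysis}\label{s3}
In this section, $W$ is any matrix satisfying Assumption~\ref{a2}, and the auxiliary symbols are defined afresh. Let $T_*$ be $Q/(1-\sigma)^2$. If $W$ is symmetric, with eigenvalues $1>\lambda_2\geq\dots\geq\lambda_n>-1$, we may instead take
\begin{equation}\label{tsym}
T_*=\frac Q{(1+\lambda_n)^2}+\frac{\sqrt Q}{1-\lambda_2}.
\end{equation}
For either choice, set
\[
\nu\triangleq\frac{300T_*}Q,\qquad\alpha\triangleq\frac1{18\nu L},\qquad\gamma\triangleq\alpha\mu=\frac1{5400T_*}.
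\]

\subsection{Auxiliary Results}
We start with a dissipation inequality for the linear part of~\eqref{state}.

\begin{lem}\label{store}
There is a positive-definite quadratic form $V$ on $\{(\mb x,\mb c):\ol{\mb c}=\mb0\}$ such that, for every input $\mb g$, the update $\mb x^+=W\mb x-\mb c-\mb g$, $\mb c^+=W\mb c-(I-W)\mb g$ satisfies
\[
V^+\leq(1-\gamma)V+\gamma\|\mb x\|^2-2\langle\mb x,\mb g\rangle+\nu\|\mb g\|^2.
\]
\end{lem}
\begin{proof}
It suffices to construct $V$ on each part of an orthogonal decomposition into $W$-invariant subspaces. On the consensus subspace, $\mb c=\mb0$ and $V=\|\mb x\|^2$ works.

Consider a subspace on which $\|W\|\leq1-d$ and $\|I-W\|\leq\beta$, where $0<d\leq1$. Young's inequality gives
\[
\|\mb x^+\|^2\leq(1-d)\|\mb x\|^2+\tfrac2d\big(\|\mb c\|^2+\|\mb g\|^2\big),\qquad\|\mb c^+\|^2\leq(1-d)\|\mb c\|^2+\tfrac{\beta^2}d\|\mb g\|^2.
\]
Hence $U\triangleq\|\mb x\|^2+4\|\mb c\|^2/d^2$ satisfies
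\begin{equation}\label{U}
U^+\leq\big(1-\tfrac d2\big)U-\tfrac d2\|\mb x\|^2+\big(\tfrac2d+\tfrac{4\beta^2}{d^3}\big)\|\mb g\|^2.
\end{equation}
Take $\beta=2$ and $V=dU$. Since $2\langle\mb x,\mb g\rangle\leq\frac{d^2}2\|\mb x\|^2+\frac2{d^2}\|\mb g\|^2$,
\[
V^+\leq\big(1-\tfrac d2\big)V-2\langle\mb x,\mb g\rangle+\tfrac{20}{d^2}\|\mb g\|^2.
\]
This suffices whenever $T_*\geq Q/d^2$. It settles the first choice of $T_*$, with $d=1-\sigma$. Under~\eqref{tsym}, it settles every eigenvalue $\lambda<0$, with $d=1+\lambda$.

It remains to treat an eigenvalue $1-d\in[0,1)$ under~\eqref{tsym}. Here $\beta=d$, $\nu\geq75$ and $T_*d\geq\sqrt Q$. Put $\boldsymbol\psi=\mb c/d$ and $V_0\triangleq\|\mb x\|^2+\|\boldsymbol\psi-\mb x\|^2\leq3U$. We have $D\mb x=-d(\mb x+\boldsymbol\psi)-\mb g$ and $D(\boldsymbol\psi-\mb x)=d\mb x$. Therefore
\[
DV_0=(d^2-4d)\|\mb x\|^2-2\langle\mb x,\mb g\rangle+\|D\mb x\|^2\leq-2\langle\mb x,\mb g\rangle+3\|\mb g\|^2+d^2U.
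\]
By~\eqref{U}, the form $V\triangleq V_0+\frac{\nu d}{12}U$ satisfies
\[
DV\leq-\tfrac{\nu d^2}{36}U-2\langle\mb x,\mb g\rangle+\nu\|\mb g\|^2.
\]
Finally, $\gamma\leq\min\{\nu d^2/216,\,d/6\}$ gives $\gamma V\leq\frac{\nu d^2}{36}U$.
\end{proof}

The next lemma uses the standard reduction to identical quadratics; see, e.g.,~\cite{TCX}.

\begin{lem}\label{gtlow}
If $W$ is symmetric and $T_*$ is given by~\eqref{tsym}, then $T_*\leq10\,T_{\rm GT}$.
\end{lem}
\begin{proof}
Fix any step-size $\alpha'$ for which $\sup T<\infty$, and let $r\triangleq\exp(-1/(2\sup T))$. Taking $f_i=\mu x^2/2$ and $\mb x^0=\mb1$ shows that $1-r\leq\alpha'\mu$.

Next take $f_i=Lx^2/2$, and start at an eigenvector with eigenvalue $\lambda\neq1$. The amplitude obeys a linear recursion with characteristic polynomial
\[
P(\xi)=(\xi-\lambda)^2+\alpha'L(\xi-1).
\]
The ratio of its first two values is $\lambda-\alpha'L$, which is not a root of $P$. So every root occurs in the solution and has modulus at most $r<1$.

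For $\lambda=\lambda_n$, this forces $P(-1)>0$, and hence $1-r\leq\alpha'\mu\leq(1+\lambda_n)^2/Q$. For $\lambda=\lambda_2=1-d$, we have $P(1)>0$ and $P(1-\min\{d,d^2/(\alpha'L)\})\leq0$. Hence
\[
1-r\leq\min\Big\{\alpha'\mu,\frac{d^2}{\alpha'L}\Big\}\leq\frac d{\sqrt Q}.
\]
Together these give $1/(1-r)\geq T_*/2$. Since $Q\geq9$ implies $T_*\geq15/4$,
\[
\sup T\geq\frac r{2(1-r)}\geq\frac{T_*}4-\frac12\geq\frac{T_*}{10}.\qedhere
\]
\end{proof}

\subsection{Main Results}
\begin{theorem}\label{outer}
If $\alpha=1/(18\nu L)$ and $K\geq\gamma^{-1}\log(32/\gamma)$, then \SVRG{} satisfies $\E\|\mb x^k-\mb1\mb x^*\|^2=\mc O(2^{-k/K})$.
\end{theorem}
\begin{proof}
Write $\boldsymbol\xi=(\mb x,\mb c)$ and $\mc V\triangleq(L/\alpha)V$. Let $\nabla\mb f(\mb x)$ stack the vectors $\nabla f_i(\mb x_i)$, and let $\nabla\mb f_s(\mb x)$ stack the vectors $\nabla f_{i,s_i}(\mb x_i)$. Put
\[
S(\mb x)\triangleq\E_s\|\nabla\mb f_s(\mb x)-\nabla\mb f_s(\mb1\mb x^*)\|^2.
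\]
For two solutions of the update equations in~\eqref{state}, with differences denoted by $\Delta$, Lemma~\ref{store} gives
\begin{equation}\label{dis}
\mc V(\Delta\boldsymbol\xi^+)\leq(1-\gamma)\mc V(\Delta\boldsymbol\xi)+\mu L\|\Delta\mb x\|^2-2L\langle\Delta\mb x,\Delta\mb v\rangle+\tfrac1{18}\|\Delta\mb v\|^2.
\end{equation}
Strong convexity and co-coercivity give
\begin{equation}\label{coco}
2L\langle\mb x-\mb x',\nabla\mb f_s(\mb x)-\nabla\mb f_s(\mb x')\rangle\geq\mu L\|\mb x-\mb x'\|^2+\|\nabla\mb f_s(\mb x)-\nabla\mb f_s(\mb x')\|^2.
\end{equation}

With the snapshot $\boldsymbol\tau$ held fixed, the inner loop is a time-homogeneous Markov chain. For two copies driven by the same samples, the snapshot terms cancel, and~\eqref{dis}--\eqref{coco} yield
\begin{equation}\label{couple}
\mc V(\Delta\boldsymbol\xi^+)+\tfrac12\|\nabla\mb f_s(\mb x)-\nabla\mb f_s(\mb x')\|^2\leq(1-\gamma)\mc V(\Delta\boldsymbol\xi).
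\end{equation}
The chain is therefore a contraction in the $2$-Wasserstein distance of the norm $\mc V^{1/2}$. By Banach's fixed-point theorem, it has an invariant law with finite second moment.

Next, compare the chain with the constant solution $\boldsymbol\xi^*=(\mb1\mb x^*,-\alpha\nabla\mb f(\mb1\mb x^*))$, whose input is $\nabla\mb f(\mb1\mb x^*)$. The usual SVRG estimate is $\E_s\|\mb v-\nabla\mb f(\mb1\mb x^*)\|^2\leq2S(\mb x)+2S(\boldsymbol\tau)$. With unbiasedness and~\eqref{dis}--\eqref{coco}, it gives
\[
\E_s\mc V(\boldsymbol\xi^+-\boldsymbol\xi^*)\leq(1-\gamma)\mc V(\boldsymbol\xi-\boldsymbol\xi^*)-\tfrac89S(\mb x)+\tfrac19S(\boldsymbol\tau).
\]
Hence a state $\boldsymbol\xi'$ drawn from the invariant law satisfies
\begin{equation}\label{stat}
\E\big[S(\mb x')+\gamma\mc V(\boldsymbol\xi'-\boldsymbol\xi^*)\big]\leq\tfrac18S(\boldsymbol\tau).
\end{equation}

Define $\Phi_t\triangleq\E[S(\mb x^{tK})+\gamma\mc V(\boldsymbol\xi^{tK+1}-\boldsymbol\xi^*)]$. The $K$ transitions from time $tK+1$ to time $(t+1)K+1$ all use $\boldsymbol\tau=\mb x^{tK}$. Conditionally on the past, start a stationary copy at time $tK+1$, and drive it with the same samples. By~\eqref{stat}, initially $\E\mc V(\Delta\boldsymbol\xi)\leq2\Phi_t/\gamma$. Apply~\eqref{couple} $K$ times, keeping the gradient term in the last step. With $\|a+b\|^2\leq2\|a\|^2+2\|b\|^2$ and~\eqref{stat}, we obtain
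\[
\Phi_{t+1}\leq\tfrac14\Phi_t+\tfrac8\gamma(1-\gamma)^K\Phi_t\leq\tfrac12\Phi_t.
\]
The same coupling gives $\E\mc V(\boldsymbol\xi^k-\boldsymbol\xi^*)\leq5\Phi_t/\gamma$ for $tK<k\leq(t+1)K$. Since $\mc V$ is positive-definite, the theorem follows.
\end{proof}

\textbf{Proof of Theorem~\ref{second}:} Take $K=\lceil\gamma^{-1}\log(32/\gamma)\rceil=\mc O(T_*\log T_*)$. By Theorem~\ref{outer}, the time constant is at most $2K$. Hence
\[
G_{\rm SVRG}\leq2(M+2K)=\mc O(M+T_*\log T_*).
\]
For symmetric $W$, use~\eqref{tsym} and apply Lemma~\ref{gtlow}. \qed

\end{document}
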